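\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\trace}{\mathop{\mathrm{Tr}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Worst-Case Speed of the Blahut-Arimoto Algorithm for Classical-Quantum Channels with Linearly Independent Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Cai showed that the Blahut-Arimoto algorithm for a classical-quantum channel with $n$ letters and an input cost has error at most $\frac{\log n}{T}$ after $T$ iterations from the uniform distribution. For linearly independent output states they obtained eventual geometric convergence. We show that linear independence helps very little in the worst case. For $n\geq20$ and every large $T$, we construct a channel, depending on $T$, with almost orthonormal output states, bounded costs and an optimal input $p^*$ of full support, on which $D(p^*\|p^T)\geq T^{-\gamma}$ and the error is at least $T^{-1-\gamma}$, where $\gamma=2^{20-n}$. The same bounds hold without costs, with the Gram matrix of the states bounded below in terms of $n$ alone. Conversely, for every channel whose Gram matrix is at least $\mu I$, we prove the corresponding upper bounds with $\gamma=1/(2^n-1)$, up to a factor $O(n^3\mu^{-1}\log^2T)$. Hence, for fixed large $n$ and $\mu\in(0,1)$, with costs allowed, the worst-case iteration complexity as $\varepsilon\to0$ is $\varepsilon^{-1+\Theta(2^{-n})}$ for the optimal value and $\varepsilon^{-\Theta(2^n)}$ for the optimal input in relative entropy.
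\end{abstract}

\section{Introduction}
A classical-quantum channel assigns a density matrix $\rho_x$ of dimension $m$ to each letter $x$ of an alphabet $\mathcal{X}$ of size $n$. Its capacity \cite{holevo,sw} is the largest value, over input distributions $p$, of the Holevo information
\begin{align}
\chi(p)=H\Big(\sum_xp_x\rho_x\Big)-\sum_xp_xH(\rho_x),
\end{align}
where $H(\rho)=-\trace(\rho\log\rho)$. If letter $x$ costs $s_x$ and the expected cost is constrained, Lagrange duality leads to the maximization of $\chi(p)-\lambda s^\top p$.

In 1972, Arimoto \cite{arimoto} and Blahut \cite{blahut} introduced the Blahut-Arimoto (BA) algorithm for classical channels, and in 1998 Nagaoka \cite{nagaoka} gave quantum versions. In 2019, Li and Cai \cite{licai} analyzed the classical-quantum algorithm with costs and gave two complexity bounds. The first is that $\frac{\log n}{\varepsilon}$ iterations give the optimal value within $\varepsilon$. The second assumes linearly independent states, that is, a positive definite Gram matrix
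\begin{align}
M_{xx'}=\trace(\rho_x\rho_{x'}).
\end{align}
It says that the iterates satisfy $D(p^*\|p^t)\leq(1-\delta)^{t-N_0}D(p^*\|p^{N_0})$ for $t>N_0$, where $\delta$ and $N_0$ depend on the channel. The proof is an expansion around the optimizer $p^*$, and applies when $p^*$ has full support. It is natural to ask how far a lower bound on $M$ improves the first bound uniformly over channels. Some hypothesis is needed: two identical states whose values of $\lambda s_x$ differ by $1/T$ leave an error of $\frac{1}{(1+e)T}$ at time $T$.

Ramakrishnan et al. \cite{risb} proved geometric convergence from the first step under a stronger hypothesis, a reverse data processing inequality; see \cite{hsf} for the mirror descent interpretation. Local geometric rates at an interior optimizer are given in \cite{yu} and, for coherent information, in \cite{hanli}. The closest work on slow convergence is by Nakagawa et al. \cite{nakagawa,nakagawa2}. They study a fixed classical channel of full rank with a degenerate boundary optimizer. Using a second-order truncation of the iteration and further assumptions, they find order $1/t$ for the input and $1/t^2$ for the value. Over all classical channels, the optimal input cannot be approximated algorithmically at all \cite{boche}.

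The local results suggest a uniform error of about $1/T^2$ for well-conditioned channels. In this paper we show that this fails already for five letters, and that the true worst-case error is $T^{-1-\Theta(2^{-n})}$. The worst case of $D(p^*\|p^T)$, which eventually decays geometrically on each of our examples, is $T^{-\Theta(2^{-n})}$. To our knowledge, neither the lower nor the upper bounds were known, even for classical channels. The lower bounds concern this algorithm, and the hard channel depends on $T$.

We use the fact that a multiplicative update is slow to restore a coordinate it has suppressed. This is also the basis of the lower bounds of Cai et al. \cite{forget} for zero-sum games and of the staged construction of Anagnostides et al. \cite{ftrl} for potential games. Here the objective is strongly concave, and the delay is produced by rare outputs, which nearly square the waiting time with each additional letter.

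Section \ref{BA} recalls the algorithm and constructs the channels. Section \ref{conv} proves the upper bound (Theorem \ref{upper}) and then the lower bound (Theorem \ref{lower}).

\textbf{Notations}: Logarithms are natural unless a base is shown. We write $D(\cdot\|\cdot)$ for classical and quantum relative entropy, and identify distributions with diagonal density matrices. The point mass at $x$ is $\one_x$. For matrices, $\|\cdot\|$ is the operator norm and $\succeq$ is the positive semidefinite order. Times $t,t',T$ are integers, and $n\geq2$.

\section{Blahut-Arimoto algorithm and a family of slow channels}\label{BA}
Fix costs $s\geq0$ and a multiplier $\lambda\geq0$. The problem to be solved is
\begin{align}
F=\max_p\Phi(p),\qquad \Phi(p)=\chi(p)-\lambda s^\top p.
\end{align}

\begin{algorithm}
\caption{The BA iteration of \cite{licai}}
\begin{algorithmic}
\STATE $p^0_x=1/n$ for all $x\in\mathcal{X}$;
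\FOR{$t=0,1,2,\dots$}
\STATE $\rho^t=\sum_xp^t_x\rho_x$;
\STATE $p^{t+1}_x=p^t_x\exp\big(D(\rho_x\|\rho^t)-\lambda s_x\big)/Z_t$, where $Z_t$ normalizes $p^{t+1}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $p^*$ be an optimizer and $\rho^*=\sum_xp^*_x\rho_x$. We measure progress by
\begin{align}
g_t=F-\Phi(p^t),\qquad \eta_t=F-\log Z_t,\qquad D_t=D(p^*\|p^t).
\end{align}

\begin{lemma}[{\cite[Lemma 3, Corollaries 1 and 2]{licai}}]\label{basic}
For all $t\geq0$, we have $0\leq g_{t+1}\leq\eta_t\leq g_t$ and $\eta_t\leq D_t-D_{t+1}$.
\end{lemma}

So the error $g_t$ and the error $\eta_t$ used in \cite{licai} differ by at most one iteration. Also, $g_t$ and $D_t$ are non-increasing, and
\begin{align}\label{rate}
g_{t'}\leq\frac{D_t}{t'-t}\quad(t'>t),\qquad \sum_{t\geq0}\eta_t\leq D_0\leq\log n.
\end{align}
We use the following quantitative form of linear independence.

\begin{assumption}\label{as}
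$M\succeq\mu I$, where $0<\mu\leq1$.
\end{assumption}

Recall the Kuhn-Tucker condition (see \cite{sw2}; the linear cost term does not affect the argument). A distribution $p$ is optimal if and only if $D(\rho_x\|\sum_{x'}p_{x'}\rho_{x'})-\lambda s_x$ is at most some constant for all $x$, with equality on the support of $p$. The constant is then $F$.

\begin{lemma}
Under Assumption \ref{as}, $p^*$ is unique and
\begin{align}\label{growth}
g_t\geq D(\rho^t\|\rho^*)\geq\frac{\mu}{2}\|p^t-p^*\|_2^2.
\end{align}
Moreover, if $p^*_x>0$ then
\begin{align}\label{step}
\log\frac{p^{t+1}_x}{p^t_x}=D(\rho_x\|\rho^t)-D(\rho_x\|\rho^*)+\eta_t\geq\log p^*_x.
\end{align}
\end{lemma}
\begin{proof}
For any $p$ with $\rho=\sum_xp_x\rho_x$, the Kuhn-Tucker condition gives $F-\Phi(p)\geq\sum_xp_xD(\rho_x\|\rho^*)-\chi(p)=D(\rho\|\rho^*)$. By Pinsker's inequality this is at least $\frac12\trace(\rho-\rho^*)^2\geq\frac\mu2\|p-p^*\|_2^2$. This proves uniqueness and \eqref{growth}. The equality in \eqref{step} follows from $\lambda s_x=D(\rho_x\|\rho^*)-F$. For the inequality, $\rho^*\succeq p^*_x\rho_x$ implies $D(\rho_x\|\rho^*)\leq-\log p^*_x$.
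\end{proof}

Now we construct the slow channels. They work in stages, numbered downwards. In stage $k$, a letter $k$ and a substitute $\varphi(k)$ share a rare output $y_k$ and a much rarer output $v_k$. While the previous stage oversupplies $y_k$, both letters are suppressed. Then $v_k$ becomes exponentially unlikely, and the logarithm of its probability pushes both letters back up, the substitute twice as strongly. So the substitute returns first and takes the mass that belongs to $k$. From then on $v_k$ has only a weak effect, and the correction takes about the square of the time spent so far. Meanwhile the substitute oversupplies $y_{k-1}$.

Let $n\geq5$, $K=n-3$ and $\mathcal{X}=\{+,-,0,1,\dots,K\}$.

\begin{definition}\label{schedule}
A \emph{schedule} consists of an integer $1\leq J<K$, a positive multiple $R$ of $4$, a number $T_K$, and, for each $J\leq k<K$, a letter $0\leq\varphi(k)<k$ and a number $r_k$. Both $T_K$ and the $r_k$ are integer powers of $R$. For $J\leq k<K$ we call $\{k,\varphi(k)\}$ \emph{stage} $k$ and put
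\begin{align}
T_k=r_k^4T_{k+1}^2.
\end{align}
We also set $\varphi(K)=K$. We require:

(S1) $T_K\geq R^{500n}$ and $R\geq3\log T_J$;

(S2) $T_{k+1}^{-1/100}\leq r_k\leq R^{-10}$ for $J\leq k<K$;

(S3) $r_k\leq T_i^{-3}$ whenever $J\leq k<i<K$ and stages $k$ and $i$ share a letter.
\end{definition}

By (S2), $T_{k+1}^{1.96}\leq T_k\leq T_{k+1}^2$, and then (S1) gives $R\geq1500n$. By (S2) and (S3), consecutive stages are disjoint. Put $\ell_K=1$ and $\ell_k=r_kT_{k+1}$ for $k<K$. For $J\leq k\leq K$ define
\begin{align}
c_k=\frac{R^{-5(K-k+1)}}{T_K},\qquad a_k=\frac{c_k}{\ell_k},\qquad \omega_k=\frac{\ell_k}{R^4T_k}.
\end{align}
Notice that
\begin{align}\label{ck}
R^{-5}c_k\geq R^{-5n}/T_K\geq T_K^{-1.01}.
\end{align}

\begin{lemma}\label{param}
For $J\leq k<K$,
\begin{gather}
r_ka_k=c_k/T_{k+1},\qquad \omega_{k+1}a_{k+1}=Rr_ka_k,\label{flood}\\
\ell_k\geq T_{k+1}^{0.99},\qquad \omega_kT_{k+1}\geq R^{26},\label{long}\\
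\max\{\omega_k,\omega_{k+1}\}\leq r_k/R,\qquad a_k\leq a_{k+1}/R^2.\label{small}
\end{gather}
\end{lemma}
\begin{proof}
The identities \eqref{flood} follow from the definitions. Since $\omega_k=1/(R^4r_k^3T_{k+1})$, (S2) gives \eqref{long} and $\omega_k\leq T_{k+1}^{-0.97}\leq T_k^{-0.48}$. Also $\omega_K\leq T_K^{-0.48}$. So $\omega_k$ and $\omega_{k+1}$ are both at most $T_{k+1}^{-0.48}\leq r_k/R$. The last inequality now follows from \eqref{flood}.
\end{proof}

The states will be diagonal, $\rho_x=\mathrm{diag}(W_x)$. There are $n$ \emph{main} outputs, labeled by the letters, and \emph{side} outputs $y_k,v_k$ for $J\leq k<K$. Thus $m\leq3n$. Stage $k$ prescribes the entries
\begin{align}
W_k(y_k)&=r_k,& W_k(v_k)&=\omega_k,\\
W_{\varphi(k)}(y_k)&=r_k,& W_{\varphi(k)}(v_k)&=2\omega_k,& W_{\varphi(k)}(y_{k-1})&=\omega_k,
\end{align}
where the last entry is omitted for $k=J$. In addition $W_K(y_{K-1})=\omega_K$, and all other side entries are zero. So $y_k$ is reached from exactly three letters, namely $k$, $\varphi(k)$ and $\varphi(k+1)$. Stage $k$ prescribes a total weight of at most $2r_k$ for each of its letters. Hence the total side weight $w_x$ of any letter is at most $R^{-9}$.

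The intended optimizer is
\begin{align}
p^*_k=a_k\quad(J\leq k<K),\qquad p^*_x=\frac{a_J}{R}\quad(0\leq x<J\text{ or }x=K),\qquad p^*_\pm=\frac{1-P}{2},
\end{align}
where $P=\sum_{x=0}^Kp^*_x$. Each term of $P$ is at most $a_{K-1}\leq T_K^{-1.99}$, so $P\leq1/(RT_K)$. Let $Q=\sum_{x=0}^Kp^*_xw_x\leq P$.

For the main entries, choose a distribution $\pi$ on the main outputs with $\pi(+)=\pi(-)$ and $\min\pi\geq2/R$, and numbers $\tau_0,\dots,\tau_K\in[0,1]$. Define
\begin{align}
V_x=(1-\tau_x)\pi+\tau_x\one_x,\qquad \pi'=\frac{(1-Q)\pi-\sum_{x=0}^Kp^*_x(1-w_x)V_x}{1-P}.
\end{align}
Then $\pi'$ is a positive distribution with $\pi'(+)=\pi'(-)$, $\pi'\leq\pi/(1-P)$ and $\|\pi'-\pi\|_1\leq3P$. Choose $0<\beta\leq\pi'(+)$ and set, on the main outputs,
\begin{align}
W_x=(1-w_x)V_x\quad(0\leq x\leq K),\qquad W_\pm=\pi'\pm\beta(\one_+-\one_-).
\end{align}
The output $q^*=\sum_xp^*_xW_x$ equals $(1-Q)\pi$ on the main outputs. In particular $q^*$ does not depend on the $\tau_x$ or on $\beta$.

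We call the channel, together with $\lambda s$, \emph{admissible} if $M\succeq I/R$ and $D(W_x\|q^*)-\lambda s_x$ does not depend on $x$. In that case $p^*$ is the unique optimizer, by the Kuhn-Tucker condition.

\begin{lemma}\label{families}
(a) Let $0<\kappa\leq\frac12$. Every schedule with $R\geq40n/\kappa$ has an admissible channel with $\|M-I\|\leq\kappa$, $\lambda=1$ and $0\leq s_x\leq\log(60n/\kappa)$.

(b) There are $\mu_n>0$ and $R_n$, depending only on $n$, such that every schedule with $R\geq R_n$ has an admissible channel with $s=0$ and $M\succeq\mu_nI$.
\end{lemma}
\begin{proof}
(a) Let $\pi$ spread mass $\kappa/20$ evenly over $0,\dots,K$. Take $\tau_x=1$, $\beta=\pi'(+)$ and $s_x=D(W_x\|q^*)$. Then
\begin{align}
\sum_x\|W_x-\one_x\|_1\leq2nR^{-9}+4(\kappa/20+3P)\leq\kappa/4.
\end{align}
So the matrix $W$ with rows $W_x$ is within $\kappa/4$ of $[I\ 0]$ in operator norm, and $M=WW^\top$ satisfies $\|M-I\|\leq\kappa$. Every side output has $q^*\geq T_J^{-3}\geq e^{-R}$, by \eqref{qlow} below. Therefore $s_x\leq-\log((1-Q)\min\pi)+w_xR\leq\log(60n/\kappa)$.

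(b) Let $\pi$ be uniform, $\beta_*=\frac1{2n}$ and $C=D(\pi+\beta_*(\one_+-\one_-)\|\pi)\in(0,\log n)$. The function $\psi(\tau)=D((1-\tau)\pi+\tau\one_x\|\pi)$ increases strictly from $0$ to $\log n$, so $\psi(\tau_*)=C$ for some $\tau_*\in(0,1)$.

As $R\to\infty$, the side outputs contribute $o(1)$ to $D(W_x\|q^*)$, because $w_x\leq R^{-9}$ and $e^{-R}\leq q^*\leq1$. So $D(W_x\|q^*)$, a continuous function of $\tau_x$, tends to $\psi(\tau_x)$ uniformly in $\tau_x$ and in the schedule. The intermediate value theorem gives $\tau_x\to\tau_*$ with $D(W_x\|q^*)=C$ for $0\leq x\leq K$. Since $\pi'\to\pi$, the same argument then gives $\beta\to\beta_*$ with $D(W_+\|q^*)=C$. By symmetry, $D(W_-\|q^*)=C$.

The rows tend to $(1-\tau_*)\pi+\tau_*\one_x$ and $\pi\pm\beta_*(\one_+-\one_-)$. These $n$ vectors span $\mathbb{R}^n$. Take $\mu_n$ to be half the smallest eigenvalue of their Gram matrix.
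\end{proof}

Finally we record the size of $q^*$, which does not require admissibility. By \eqref{small}, $p^*_{\varphi(k)}\leq a_k/R$ and $p^*_{\varphi(k+1)}\leq a_k$. Hence
\begin{align}\label{qstar}
1\leq\frac{q^*(y_k)}{r_ka_k}\leq1+\frac2R,\qquad 1\leq\frac{q^*(v_k)}{\omega_ka_k}\leq1+\frac2R.
\end{align}
Together with \eqref{ck}, this gives
\begin{align}\label{qlow}
q^*(y_k)\geq T_{k+1}^{-3},\qquad q^*(v_k)\geq T_k^{-3},\qquad q^*\geq1/R\ \text{on the main outputs}.
\end{align}
All entries of $q^*$, and likewise of $p^*$, are at least $T_J^{-3}\geq e^{-R}$.

\section{Convergence analysis}\label{conv}
We first prove a rate that holds for every classical-quantum channel satisfying Assumption \ref{as}. Then we show that the channels above come within a constant factor of its exponent.

\subsection{A uniform speed is guaranteed}
Let $B_t=\{x:p^t_x<p^*_x/2\}$ be the set of letters that are far below their optimal mass. By \eqref{growth},
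\begin{align}\label{below}
x\in B_t\ \Longrightarrow\ g_t\geq\mu(p^*_x)^2/8.
\end{align}

\begin{lemma}\label{split}
Under Assumption \ref{as}, with $A=3n^{3/2}\mu^{-1/2}$,
\begin{align}
D_t\leq A\sqrt{g_t}+t\sum_{x\in B_t}p^*_x\log\frac1{p^*_x}.
\end{align}
\end{lemma}
\begin{proof}
Let $d=p^t-p^*$. If $x\notin B_t$, then $p^*_x\log(p^*_x/p^t_x)\leq2|d_x|$. If $x\in B_t$, then $p^*_x\leq2|d_x|$, and \eqref{step} gives $\log(p^*_x/p^t_x)\leq\log n+t\log(1/p^*_x)$. Sum over $x$ and use $2n\|d\|_1\leq A\sqrt{g_t}$, which follows from \eqref{growth}.
\end{proof}

\begin{theorem}\label{upper}
Under Assumption \ref{as}, for any output dimension, any costs and all $T\geq2$,
\begin{align}
D(p^*\|p^T)\leq\frac{800\,n^3(\log T)^2}{\mu\,T^{1/(2^n-1)}},\qquad g_{2T}\leq\frac{800\,n^3(\log T)^2}{\mu\,T^{1+1/(2^n-1)}}.
\end{align}
\end{theorem}
\begin{proof}
The second bound follows from the first by \eqref{rate}. Put $\varepsilon=D_T\leq\log n$. We may assume $\varepsilon\geq n/T$. Let $L=6\log T>4$ and $b=n^3L^2/(\mu\varepsilon)\geq1$.

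Call a time $1\leq t\leq T$ \emph{regular} if $D_t\leq2A\sqrt{g_t}$, and \emph{irregular} otherwise. At a regular time, Lemma \ref{basic} gives $D_{t-1}\geq D_t+D_t^2/(4A^2)$, so
\begin{align}
\frac1{D_t}-\frac1{D_{t-1}}\geq\frac1{4A^2+D_t}\geq\frac1{5A^2}.
\end{align}
Hence there are at most $5A^2/\varepsilon\leq3b$ regular times.

At an irregular time $t$, Lemma \ref{split} provides a letter $x(t)\in B_t$ whose optimal mass $a$ satisfies $2nta\log(1/a)\geq D_t\geq n/T$. Then $\sqrt a\geq a\log(1/a)\geq1/(2T^2)$. It follows that $\log(1/a)\leq L$ and $a\geq D_t/(2ntL)$. If $x(t)\in B_{t'}$ for some $t'>t$, then \eqref{rate} and \eqref{below} give
\begin{align}\label{retire}
t'-t\leq\frac{8D_t}{\mu a^2}\leq\frac{32n^2L^2t^2}{\mu D_t}\leq16bt^2.
\end{align}
Similarly, fix a letter $x_0$ with $p^*_{x_0}\geq1/n$. It belongs to $B_{t'}$ only if $t'\leq8n^2\mu^{-1}\log n\leq b$.

Suppose that $T\geq(21b)^{2^n-1}$. Let $t_1$ be the first irregular time after $b$, and $t_{i+1}$ the first irregular time after $t_i+16bt_i^2$. The bound on the number of regular times gives $t_1\leq5b$ and $t_{i+1}\leq21bt_i^2$. By induction, $t_1,\dots,t_n$ exist and $t_i\leq(21b)^{2^i-1}$. By \eqref{retire}, the $n+1$ letters $x_0,x(t_1),\dots,x(t_n)$ are distinct, a contradiction. So $T<(21b)^{2^n-1}$, which rearranges to the first bound.
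\end{proof}

\subsection{The speed on the slow channels}
Fix a schedule and an admissible channel, so that Assumption \ref{as} holds with $\mu=1/R$. Let $q^t=\sum_xp^t_xW_x$ and $u^t(y)=\log(q^t(y)/q^*(y))$. Since $p^*$ has full support and $q^*\geq e^{-R}$, \eqref{step} gives, for every letter,
\begin{align}\label{dyn}
\log\frac{p^{t+1}_x}{p^t_x}=\eta_t-\sum_yW_x(y)u^t(y),\qquad\text{where } u^t(y)\leq R.
\end{align}
Relative entropy dominates $\sum_y(\sqrt{q^t(y)}-\sqrt{q^*(y)})^2$. So \eqref{growth} gives, for every output $y$,
\begin{align}\label{hell}
\big(\sqrt{q^t(y)}-\sqrt{q^*(y)}\big)^2\leq g_t,\qquad\text{and}\qquad |u^t(y)|\leq4\sqrt{g_t/q^*(y)}\ \text{ if }g_t\leq q^*(y)/4.
\end{align}

The letter $K$ starts the process, because its mass decays no faster than a multiple of $1/t$.

\begin{lemma}\label{start}
We have $p^t_K\geq a_K$ for $t\leq T_K$, and $g_t\leq T_K^{-0.49}/t$ for $t\geq2T_K$.
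\end{lemma}
\begin{proof}
Let $\langle f,f'\rangle=\sum_yf(y)f'(y)/\pi(y)$, summed over the main outputs. For $0\leq x<K$ we have $\langle V_K,V_x\rangle=1-\tau_K\tau_x\leq1$. Also $\langle V_K,W_\pm\rangle=\langle V_K,\pi'\rangle\leq1/(1-P)$ and $\langle V_K,V_K\rangle\leq R$. By Jensen's inequality,
\begin{align}
\sum_yV_K(y)u^t(y)\leq\log\frac{\langle V_K,q^t\rangle}{1-Q}\leq\log(1+Rp^t_K)+3P.
\end{align}
The only side output of $K$ has weight $\omega_K$, and $3P+R\omega_K\leq1/T_K$. So \eqref{dyn} yields
\begin{align}
1/p^{t+1}_K\leq e^{1/T_K}\big(1/p^t_K+R\big).
\end{align}
For $t\leq T_K$ it follows that $1/p^t_K\leq e(n+RT_K)\leq R^5T_K=1/a_K$.

For the second claim, apply Lemma \ref{split} at time $T_K$. Here $A\leq R^2$ and $g_{T_K}\leq R/T_K$, so $\pm\notin B_{T_K}$ by \eqref{below}. Every other letter has $e^{-R}\leq p^*_x\leq T_K^{-1.99}$. Therefore
\begin{align}
D_{T_K}\leq R^3T_K^{-1/2}+R^2T_K^{-0.99}\leq\tfrac12T_K^{-0.49},
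\end{align}
and \eqref{rate} completes the proof.
\end{proof}

The next lemma is the main step. It passes the delay from one stage to the next.

\begin{lemma}\label{stage}
Let $J\leq k<K$, and suppose that $p^t_{\varphi(k+1)}\geq\frac45a_{k+1}$ for $T_{k+1}/2\leq t\leq T_{k+1}$. Then
\begin{align}
p^t_k&\leq e^{-\ell_k/25}\quad\text{for }T_{k+1}\leq t\leq T_k,\label{deep}\\
p^t_{\varphi(k)}&\geq\tfrac45a_k\quad\text{for }T_k/2\leq t\leq T_k.\label{high}
\end{align}
\end{lemma}
\begin{proof}
Write $z=\varphi(k)$, $r=r_k$, $\omega=\omega_k$, $\ell=\ell_k$, $T=T_{k+1}$, and $t_0=R/r\leq T/2$. Define
\begin{align}
X_t=\log p^t_k,\qquad G_t=\log\frac{p^t_z}{p^t_k},\qquad U_t=-\omega\sum_{j<t}u^j(v_k).
\end{align}

\emph{Step 1: outputs other than $y_k$ and $v_k$ have little effect.} Among the other outputs reached from $k$ or $z$, call an output \emph{old} if it is a main output or if a stage $i>k$ prescribes its entry in $W_k$ or $W_z$. Call the rest \emph{new}.

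Every old output has $q^*(y)\geq r$, by \eqref{qlow}, (S2) and (S3). For $t\geq t_0$ we have $g_t\leq(\log n)/t\leq r/4$. Since $T_k=r^2\ell^2$, \eqref{hell} gives
\begin{align}\label{old}
\sum_{t_0\leq t<T_k}\max_{y\text{ old}}|u^t(y)|\leq8\sqrt{\frac{T_k\log n}{r}}=8\ell\sqrt{r\log n}\leq\frac{\ell}{R^2}.
\end{align}

The letter $k$ belongs to no stage $i<k$, so it reaches no new output. If $z$ belongs to a stage $i<k$, then $r_i\leq T_k^{-3}\leq\omega$ by (S3) and \eqref{long}. Counting $y_{k-1}$ as well, $z$ puts weight at most $3n\omega$ on new outputs. As $u^t\leq R$, these outputs lower $\log p_z$ by at most $3n\omega RT_k\leq\ell/R^2$ over any subinterval of $[0,T_k]$.

Now sum \eqref{dyn}. The terms $\eta_t$ and $ru^t(y_k)$ cancel in $G$, and $\sum_t\eta_t\leq\log n\leq\ell/R^2$. For $t_0\leq t'\leq t\leq T_k$ we obtain
\begin{align}
G_t-G_{t'}&\geq U_t-U_{t'}-\ell/R,\label{G}\\
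X_t-X_{t'}&\leq U_t-U_{t'}-r\sum_{t'\leq j<t}u^j(y_k)+\ell/R.\label{X}
\end{align}
Also $U_t-U_{t'}\geq-\omega RT_k\geq-\ell/R$. By \eqref{dyn}, $G_{t_0}\geq\log p^{t_0}_z\geq-\log n-Rt_0\geq-\ell/R$. So in the same range of times,
\begin{align}\label{mono}
G_t\geq G_{t'}-2\ell/R,\qquad G_t\geq-3\ell/R.
\end{align}

\emph{Step 2: the two letters separate.} We claim that $G_t\geq\ell/20$ for some $t\in[T/2,T]$. Suppose not. Then \eqref{G} and \eqref{mono} give
\begin{align}\label{U}
U_t-U_{t'}\leq\frac{\ell}{20}+\frac{4\ell}R\leq\frac{\ell}{16}\qquad(T/2\leq t'\leq t\leq T).
\end{align}
For $t\in[T/2,T]$, the hypothesis and \eqref{flood} give $q^t(y_k)\geq\frac45Rra_k$. So $u^t(y_k)\geq1$ by \eqref{qstar}. Apply \eqref{X} with $t'=T/2$, using $X_{t'}\leq0$ and $rT=\ell$. For $t\in[3T/4,T]$ we find
\begin{align}
\max\{\log p^t_k,\log p^t_z\}\leq X_t+\frac\ell{20}\leq\frac{\ell}{16}-\frac\ell4+\frac\ell R+\frac\ell{20}\leq-\frac\ell8.
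\end{align}
Only $k$ and $z$ reach $v_k$, so $u^t(v_k)\leq R-\ell/8\leq-\ell/10$ at these times. By \eqref{long}, $U_T-U_{3T/4}\geq\omega T\ell/40>\ell$. This contradicts \eqref{U} and proves the claim.

By \eqref{mono}, $G_t\geq\ell/25$ for all $t\in[T,T_k]$. Since $X_t\leq-G_t$, this proves \eqref{deep}.

\emph{Step 3: the substitute takes over.} By \eqref{ck} and \eqref{flood}, $ra_kT_k\geq T_K^{-1.01}T^{0.96}\geq T_K^{-0.05}$. We also have $T_k/\ell_{k+1}^2\geq T_K^{1.84}$. Indeed, either $k+1=K$ and $\ell_K=1$, or $\ell_{k+1}\leq T_{k+2}$ and $T_k\geq T_{k+2}^{3.84}$. Hence $a_{k+1}^2T_k\geq T_K^{-0.18}$. For $t\in[T_k/2,T_k]$, Lemma \ref{start} now gives
\begin{align}
g_t\leq2T_K^{-0.49}/T_k\leq R^{-10}\min\{ra_k,\,a_{k+1}^2\}.
\end{align}
By \eqref{hell} and \eqref{qstar},
\begin{align}
0.9\,ra_k\leq q^t(y_k)=rp^t_z+rp^t_k+\omega_{k+1}p^t_{\varphi(k+1)}.
\end{align}
By \eqref{growth} and \eqref{small}, $p^t_{\varphi(k+1)}\leq a_k+\sqrt{2Rg_t}\leq2a_{k+1}/R^2$. So the last term is at most $2ra_k/R$, by \eqref{flood}. By \eqref{deep}, $p^t_k\leq e^{-R}\leq a_k/R$. Therefore $p^t_z\geq(0.9-3/R)a_k$, which proves \eqref{high}.
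\end{proof}

\begin{corollary}\label{end}
For every schedule and every admissible channel,
\begin{align}
\min\{D_{T_J},\ T_J\,g_{T_J}\}>R^{-5n}/T_K.
\end{align}
\end{corollary}
\begin{proof}
By Lemma \ref{start} and downward induction, \eqref{deep} and \eqref{high} hold for $k=J$. Let $t=T_J$. Every term of $D_t=\sum_x\big(p^*_x\log(p^*_x/p^t_x)-p^*_x+p^t_x\big)$ is non-negative. Keeping only $x=J$ gives
\begin{align}
D_t\geq a_J(\ell_J/25-R-1)\geq c_J/50.
\end{align}
Next, $q^t(v_J)\geq1.6\,\omega_Ja_J$ by \eqref{high}, while $q^*(v_J)\leq1.002\,\omega_Ja_J$. So \eqref{hell} gives
\begin{align}
g_t\geq\frac{\omega_Ja_J}{20}=\frac{c_J}{20R^4T_J}.
\end{align}
Both claims now follow from \eqref{ck}.
\end{proof}

It remains to make $T_J$ a high power of $T_K$. Disjoint stages give one squaring for every two letters. To get one squaring per letter we reuse letters as substitutes, at stages so far apart that (S3) costs only a bounded factor in the exponent.

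\begin{theorem}\label{lower}
Let $n\geq20$ and $\gamma=2^{20-n}$, or let $n\geq5$ and $\gamma>2^{-\lfloor(n-3)/2\rfloor}$. Let $0<\kappa\leq\frac12$. For every sufficiently large $T$ there is a channel with $n$ letters, commuting output states of dimension at most $3n$, and a unique optimizer of full support, such that
\begin{align}\label{main}
D(p^*\|p^T)>T^{-\gamma},\qquad g_T>T^{-1-\gamma}.
\end{align}
It can be chosen to satisfy either one of the following:

(a) $\|M-I\|\leq\kappa$, $\lambda=1$ and $0\leq s_x\leq\log(60n/\kappa)$;

(b) $s=0$ and $M\succeq\mu_nI$, where $\mu_n>0$ depends only on $n$.

\noindent In case (a) with $n\geq20$, $\gamma=2^{20-n}$ and $\kappa=\frac12$, it suffices that $\log T\geq n^22^n$.
\end{theorem}
\begin{proof}
First let $n\geq20$ and $\gamma=2^{20-n}$. Take $J=16$ and $T_K=R^{500n}$. For $16\leq k<K$ let $h(k)=2^{\lfloor\log_2k\rfloor}$, and define
\begin{align}
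\varphi(k)=k-h(k),\qquad r_k=\begin{cases}T_{k+h(k)}^{-3}&\text{if }k+h(k)<K,\\ R^{-10}&\text{otherwise.}\end{cases}
\end{align}
Thus $\varphi$ deletes the leading binary digit. Suppose that a stage $i>k$ shares a letter with stage $k$. If $\varphi(i)=k$, then $i-k=h(i)\geq h(k)$. Otherwise $\varphi(i)=\varphi(k)$, and $i-k=h(i)-h(k)\geq h(k)$, as $h(i)$ is a larger power of two. In both cases $k+h(k)\leq i<K$, so (S3) holds.

Write $r_k=T_{k+1}^{-\theta_k}$, so that $\log T_k=2(1-2\theta_k)\log T_{k+1}$. If $\theta_i\leq1/100$ for all $i>k$, then the two cases in the definition of $r_k$ give, respectively,
\begin{align}
\theta_k\leq3\cdot1.96^{1-h(k)}\qquad\text{and}\qquad\theta_k\leq10^{-3}\cdot1.96^{k+1-K}.
\end{align}
Since $h(k)\geq16$, both bounds are below $1/100$, and (S2) follows by downward induction. Moreover,
\begin{align}
\sum_k\theta_k\leq3\sum_{j\geq4}2^j\,1.96^{1-2^j}+10^{-3}\sum_{j\geq0}1.96^{-j}<0.005.
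\end{align}
There are $n-19$ stages, so
\begin{align}\label{TJ}
0.99\cdot2^{n-19}\log T_K\leq\log T_J\leq2^{n-19}\log T_K.
\end{align}

We have $T_J=R^N$, where $N\leq n2^n/1000$ does not depend on $R$. So (S1) holds for all $R\geq4^n$. Replacing such an $R$ by $R+4$ multiplies $T_J$ by at most $e^{4N/R}\leq2$. Hence for every $T$ with $\log T\geq n^22^n$ there is a multiple $R\geq4^n$ of $4$ with $T\leq T_J\leq2T$. Lemma \ref{families} supplies an admissible channel of type (a) or (b) when $T$ is large. For type (a) with $\kappa=\frac12$, $R\geq4^n$ is already enough. By Corollary \ref{end} and monotonicity,
\begin{align}
\min\{D_T,\ Tg_T\}>\tfrac12T_K^{-1.01}.
\end{align}
By \eqref{TJ}, $T^\gamma\geq\frac12T_K^{1.98}\geq2T_K^{1.01}$. This proves \eqref{main}.

Now let $n\geq5$, $j=\lfloor(n-3)/2\rfloor$ and $\gamma>2^{-j}$. Take $J=K-j$, $\varphi(k)=k-J$, $r_k=R^{-10}$ and $T_K=R^\sigma$, with an integer $\sigma\geq500n$. The stages are disjoint, and $T_J=R^N$ with $N=2^j(\sigma-40)+40$. So this is a schedule for all large $R$. Fix $\sigma$ so large that $\gamma'=(\sigma+5n)/N<\gamma$, and choose $R$ with $T\leq T_J\leq2T$ as before. Lemma \ref{families} and Corollary \ref{end} give $D_T>(2T)^{-\gamma'}$ and $g_T>(2T)^{-1-\gamma'}$. This implies \eqref{main} for large $T$.
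\end{proof}

\begin{corollary}\label{loglog}
For every large $T$ there is a channel with $n\leq\log_2\log T$ letters, $\|M-I\|\leq\frac12$, $\lambda=1$ and costs $O(\log n)$, such that
\begin{align}
\min\{D(p^*\|p^T),\ Tg_T\}\geq\exp\big(-O((\log\log T)^2)\big).
\end{align}
\end{corollary}
\begin{proof}
Apply Theorem \ref{lower}(a) with the largest $n$ such that $n^22^n\leq\log T$. Then $2^{20-n}\log T\leq2^{21}(n+1)^2$.
\end{proof}

\begin{remark}
Commutativity and exact zeros are not essential. In our examples $\sum_x\rho_x$ is invertible and the optimizer is unique, so $D_T$ and $g_T$ depend continuously on the states. Thus \eqref{main} holds in a neighborhood of each example, whose size depends on $T$. This neighborhood contains channels with noncommuting states of full rank.
\end{remark}

\begin{remark}
(Complexity). Fix $n\geq20$ and $\mu\in(0,1)$. Consider the worst case over all costs and all channels satisfying Assumption \ref{as}, and let $\varepsilon$ be small. By Theorems \ref{upper} and \ref{lower}, the number of iterations needed for $g_t\leq\varepsilon$ lies between
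\begin{align}
\tfrac12\,\varepsilon^{-1/(1+2^{20-n})}\qquad\text{and}\qquad O\big(\varepsilon^{-1+2^{-n}}\log^2(1/\varepsilon)\big).
\end{align}
The number needed for $D(p^*\|p^t)\leq\varepsilon$ lies between
\begin{align}
\tfrac12\,\varepsilon^{-2^{n-20}}\qquad\text{and}\qquad\varepsilon^{-2^n}.
\end{align}
So a lower bound on $M$ improves the exponent in the first complexity bound of \cite{licai} by $\Theta(2^{-n})$ and no more. The second bound is logarithmic in $1/\varepsilon$ for each channel with an optimizer of full support, but it becomes a polynomial of degree $\Theta(2^n)$ when its constants may depend only on $n$ and $\mu$. Knowing the multiplier in advance does not help, because in case (a) $\lambda=1$ is an exact multiplier for the constraint $s^\top p\leq s^\top p^*$. We have not optimized the factor $2^{20}$, and the exact exponent for a given $n$ remains open.
\end{remark}

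\end{document}
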